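# Sharp Computational Limits of Action-Conditional Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse decision maker who acts on prediction sets wants coverage conditional on the action taken. Zhu et al. (2026) pursue this goal by calibrating one threshold per action, so the groups being calibrated move with the thresholds. We ask how much of a model's error such calibration can remove in polynomial time. In the worst case the answer is essentially none. For a model within total variation $\varepsilon$ of the truth, we show the following. (i) A linear program that uses no labels calibrates the thresholds to error $\varepsilon$, whereas error $\varepsilon-O(\varepsilon^2)$ is PPAD-complete, even when exact thresholds exist. (ii) This barrier disappears if the threshold vector may be random. (iii) A second barrier applies to arbitrary prediction sets. The utility of the best valid thresholds can be matched without labels at under-coverage $2\varepsilon$. Assuming local pseudorandom generators, no efficient procedure obtains a constant fraction of that utility at any smaller under-coverage, although polynomially many labels suffice statistically.

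## 1 Introduction

Consider a hospital that uses a predictive model to choose among treatments. It wants the model's uncertainty statements to be reliable for the patients sent to surgery, for those given medication, and for those sent home. If the statements turn out to be too optimistic for surgery, the natural response is to adjust them. But the adjustment changes who is sent to surgery, and therefore who is given medication, so the other groups must be checked again. It is not clear that this process can be brought to an end efficiently.

Conformal prediction makes the question precise. A prediction set $C(X)$ for the label $Y$ leads a risk-averse agent with utility $u$ to the max-min action $A=\arg\max_a\min_{y\in C(X)}u(a,y)$ (Kiyani et al., 2025). Zhu et al. (2026) ask for *action-conditional coverage*:
$$
\mathbb P\big(Y\in C(X)\mid A=a\big)\ge 1-\alpha\qquad\text{for every action }a. \tag{1}
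$$
From a Lagrangian they derive a family of sets indexed by thresholds $\boldsymbol\lambda=(\lambda_a)_{a\in\mathcal A}$. Their algorithm, AC-RAC, tunes the thresholds on labeled data by a projected gradient iteration, aiming to bound the coverage of each action from both sides. They point out that the groups $\{A=a\}$ depend on the sets, and they identify this feedback loop as the new feature of their problem.

Without the loop, calibration is easy however poor the model is. A single threshold can be found by a scan, and thresholds for fixed groups by convex quantile regression (Gibbs et al., 2025). This suggests the question we study: *once the groups move with the thresholds, how much of the model's error can an efficient algorithm remove?* We answer it in two forms. Let $\varepsilon$ bound the total variation error of the model.

**On calibrating the thresholds.** If the model is correct, calibration is a linear program. Solving that program with the model in place of the truth gives error $\varepsilon$ and uses no labels. We prove that achieving error $\varepsilon-80\varepsilon^2/\alpha$ is PPAD-complete, and hence as hard as finding a Nash equilibrium (Theorem 3.3). This holds even if the true distribution is given and exact thresholds exist. The same sharp transition occurs when the model is just the truth with label smoothing (Corollary 3.4).

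**On the role of randomization.** This barrier is specific to reporting one threshold vector. One pass through the data, stopped at a random time, satisfies both coverage inequalities up to an additive $O(n^{-1/3})$, for every model and any number of actions (Theorem 4.1).

**On arbitrary procedures.** Now allow any prediction sets, permit over-coverage, and ask only for the utility of the best thresholds that satisfy (1). Polynomially many labels are enough if running time is unlimited. In polynomial time, under a standard cryptographic assumption, the least achievable under-coverage is exactly $2\varepsilon$. It is again attained without labels (Theorem 4.3).

### 1.1 Related Work

**Conformal prediction and decisions.** Kiyani et al. (2025) connect prediction sets to value-at-risk under a marginal constraint. The action-conditional problem and the threshold family studied here are due to Zhu et al. (2026). Other recent work changes the decision criterion (Wang and Dobriban, 2026; Farzaneh and Simeone, 2026) or treats counterfactual outcomes (Zheng and Jin, 2026). For fixed, possibly overlapping groups, efficient calibration is known (Jung et al., 2023; Gibbs et al., 2025). We know of no earlier computational lower bound for action-conditional calibration.

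**Equilibrium computation.** Our formulation resembles an auction in which bidders tune multipliers. Pacing and autobidding equilibria are PPAD-hard (Chen et al., 2021; Li and Tang, 2022). Chen and Li (2025) and Liu (2026) prove constant and tight inapproximability for pacing from the Pure-Circuit problem of Deligkas et al. (2022), which we also use. Those reductions transmit signals through second-price payments, which have no counterpart here. Our only source of hardness is an $\varepsilon$ error in the model, and we must tolerate an error almost as large. Anagnostides et al. (2026) prove a sharp PPAD transition for performative prediction, and Mahrous and Di Pietro (2026) study conformal prediction in that setting. There the data distribution reacts to the predictor. Ours is fixed.

**Hardness of learning.** Learning conjunctions with one-sided error is known to be as hard as learning DNF formulas (Kalai et al., 2012; Juba, 2016). Daniely and Vardi (2021) derive the hardness of DNF from local pseudorandom generators. Theorem 4.3 uses these ideas. The new steps are to realize conjunctions by action thresholds of a nearly correct model, and to locate the transition at $2\varepsilon$.

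**Online calibration.** Algorithm 1 is built from standard tools: the telescoping argument of online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2025) and the drift argument of Neely (2010). Cotter et al. (2019) also use a random iterate to handle a Lagrangian game that is not zero-sum. Noarov et al. (2023) obtain decision-conditional guarantees by changing the forecast itself.

## 2 Action-Conditional Calibration with Moving Groups

In this section we formulate the calibration problem. The labels $\mathcal Y$ and actions $\mathcal A$ are finite, $K=|\mathcal A|$, the utility is $u:\mathcal A\times\mathcal Y\to[0,1]$, and $\alpha\in(0,1/2]$. A nonempty set $C$ induces an action and a utility certificate,
$$
a(C)=\arg\max_a\min_{y\in C}u(a,y),\qquad \nu(C)=\max_a\min_{y\in C}u(a,y).
$$
Ties between actions are broken by a fixed order. Let $p_x$ be the law of $Y$ given $X=x$, and let $f_x$ be the model's forecast. The model has *error at most $\varepsilon$* if $|f_x(C)-p_x(C)|\le\varepsilon$ for all $x$ and all $C\subseteq\mathcal Y$.

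We recall the sets of Zhu et al. (2026). For $t\in(0,1]$, let $\hat\theta(x,t)$ and $\hat a(x,t)$ be the maximum and the maximizer over $a$ of the quantile
$$
\max\big\{v: f_x(\{y:u(a,y)\ge v\})\ge t\big\}.
$$
Given $\boldsymbol\lambda\ge0$, their rule chooses
$$
t\in\arg\max_t\big\{\hat\theta(x,t)+\lambda_{\hat a(x,t)}(t-(1-\alpha))\big\} \tag{2}
$$
and reports $\{y:u(\hat a(x,t),y)\ge\hat\theta(x,t)\}$.

We call each value $(a,\theta)$ taken by $(\hat a(x,t),\hat\theta(x,t))$ an *offer*. The offers at $x$ form its *menu*. An offer has a set, a predicted slack and a true slack:
$$
C=\{y:u(a,y)\ge\theta\},\qquad s=f_x(C)-(1-\alpha),\qquad r=p_x(C)-(1-\alpha).
$$

**Lemma 2.1 (Bidding Form).** *Every menu has at most $K|\mathcal Y|$ offers, one of which has $s=\alpha$. Every offer satisfies $a(C)=a$ and $\nu(C)=\theta$. Rule (2) selects an offer with the highest bid $\theta+\lambda_a s$.*

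All proofs are in Appendix A. The lemma shows where the feedback comes from. Actions compete for features using predicted slacks, but their coverage is determined by true slacks.

### 2.1 Calibrated Thresholds

A *selection rule* $z$ picks an offer from each menu, possibly at random. Writing $A,\theta,s,r$ for the attributes of the offer picked at $X$, define
$$
V=\mathbb E[\theta],\qquad Q_a=\mathbb P(A=a),\qquad S_a=\mathbb E[s\,\mathbb 1_{A=a}],\qquad G_a=\mathbb E[r\,\mathbb 1_{A=a}].
$$
The coverage conditional on action $a$ is $1-\alpha+G_a/Q_a$. We call $(\boldsymbol\lambda,z)$ *$\tau$-calibrated* if
$$
\boxed{\begin{aligned}
&z\text{ selects only highest bids under }\boldsymbol\lambda,\\
&G_a\ge-\tau Q_a\ \text{ for all }a,\qquad G_a\le\tau Q_a\ \text{ whenever }\lambda_a>0 .
\end{aligned}} \tag{3}
$$
Thus each action that is played has coverage within $\tau$ of the target, except that it may over-cover if its threshold is already zero.

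This is the condition that AC-RAC seeks. Its iteration is $\lambda_a\leftarrow[\lambda_a-\eta G_a]_+$, with $G_a$ evaluated on the sample, and the fixed points are the $0$-calibrated pairs. The coverage analysis of Zhu et al. starts from the corresponding stationarity condition. We allow ties between bids to be broken at random, which only enlarges the set of solutions.

## 3 The Complexity of Calibrating the Thresholds

In this section the input consists of $u$, $f$ and a finitely supported law of $(X,Y)$, all rational. The law may be the true population or the empirical law of a calibration sample.

The natural baseline is to trust the model and solve
$$
V_f=\sup\{V(z): S_a(z)\ge0\ \text{ for all }a\}. \tag{4}
$$
This is the reparameterized program of Zhu et al. with $f$ in place of $p$.

**Proposition 3.1 (Calibration without Labels).** *If the model has error at most $\varepsilon$, any optimal primal-dual pair of the linear program (4) is $\varepsilon$-calibrated.*

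An exactly calibrated pair need not exist. Take a single feature with two offers. One has $s>0>r$. The other is the full set $\mathcal Y$, with a different action and a lower certificate. Playing the first violates the lower bound in (3). Playing the second forces its threshold to zero, and then it is outbid.

To exclude this obstruction, call the model *sound* if $s\ge0$ implies $r\ge0$ for every offer. Call it *conservative* if $r\ge s$ for every offer. Conservative models are sound.

**Proposition 3.2 (Existence).** *A sound model has a $0$-calibrated pair, and finding one is in PPAD.*

For a sound model, the labels therefore contain enough information to remove all of the error. Our first main result says that an efficient algorithm can remove almost none of it.

**Theorem 3.3 (Sharp Hardness of Calibration).** *Fix rationals $\alpha\in(0,1/2]$, $\varepsilon\in(0,\alpha/100]$ and*
$$
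0\le\tau\le\varepsilon-80\varepsilon^2/\alpha .
$$
*Finding a $\tau$-calibrated pair for a sound model of error at most $\varepsilon$ is PPAD-complete. Hardness persists when all of the following hold:*

1. *The model is conservative, every menu has at most four offers, and the law is the empirical law of $O(K)$ samples.*
2. *Some pair gives every action that it plays conditional coverage exactly $1-\alpha$.*
3. *The rule $z$ may select any offer whose bid is within $\varepsilon^2/4$ of the highest.*

Item 3 shows that the result does not depend on exact ties and survives a small jitter of the bids.

The difficulty in the proof is that the tolerance in (3) is proportional to $Q_a$. An action that holds a heavy feature can ignore a light one, so signals tend to fade as they pass from action to action. We use two actions for each node of a circuit. The first holds little mass apart from its input, so it responds even when $\tau$ is close to $\varepsilon$. The second is forced to track the threshold of the first, and it is insensitive to the heavy features that it controls.

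The model error needed for hardness is not exotic. Label smoothing (Szegedy et al., 2016) mixes a forecast with a fixed distribution $\pi$ on labels.

**Corollary 3.4 (Label Smoothing).** *Consider models of the form $f_x=(1-\delta)p_x+\delta\pi$, and put $\varepsilon=\delta(1-\alpha)/(1-\delta)$. Program (4) gives an $\varepsilon$-calibrated pair. For $\alpha,\varepsilon,\tau$ as in Theorem 3.3, finding a $\tau$-calibrated pair is PPAD-hard, even for conservative models of this form.*

**Remark 3.5.** The convergence argument of Zhu et al. treats $(G_a)_a$ as a subgradient of a pinball objective. This is valid while the assignment of points to actions is held fixed, but the objective can jump when a point changes action. Unless PPAD is solvable in polynomial time, Theorem 3.3 rules out a polynomial-time guarantee of reaching (3), for their iteration or for any replacement. For fixed $K$ the problem is polynomial. The hyperplanes on which two bids tie or a threshold vanishes define polynomially many faces, and on each face (3) is a linear program in $z$.

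## 4 Finite-Sample Calibration beyond a Single Threshold Vector

In this section we observe calibration samples $(x_i,y_i)_{i\le n}$ and a test feature, from an arbitrary feature space. Ties between bids are now broken toward the larger $s$. We write $C$ for the set reported at the test point and $A=a(C)$. Probabilities are over the samples, the test point and the procedure's own randomness.

We first show that a random threshold vector avoids Theorem 3.3.

> **Algorithm 1: Randomly Stopped Calibration**
>
> Set $\eta=n^{-1/3}$, $B=3n^{1/3}$ and $\tilde{\boldsymbol\lambda}=0$. Let $C_B(x,\boldsymbol\lambda)$ be the set of the highest-bidding offer, replaced by $\mathcal Y$ if that offer's action has threshold above $B$.
>
> For $i=1,\dots,n$:
> 1. Put $\boldsymbol\lambda^{(i)}=[\tilde{\boldsymbol\lambda}]_+$, $\ C_i=C_B(x_i,\boldsymbol\lambda^{(i)})$ and $a_i=a(C_i)$.
> 2. Put $g_i=\mathbb 1\{y_i\in C_i\}-(1-\alpha)$.
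> 3. If $\tilde\lambda_{a_i}>0$ or $g_i<0$, update $\tilde\lambda_{a_i}\leftarrow\tilde\lambda_{a_i}-\eta g_i$.
>
> Draw $J$ uniformly from $\{1,\dots,n\}$, set $\boldsymbol\lambda=\boldsymbol\lambda^{(J)}$, and output $C=C_B(x_{\rm test},\boldsymbol\lambda)$.

**Theorem 4.1 (Calibration by Random Stopping).** *For any model, exchangeable data and every action $a$,*
$$
-4n^{-1/3}\le\mathbb P(y_{\rm test}\in C,\,A=a)-(1-\alpha)\mathbb P(A=a)\le\alpha\,\mathbb P(A=a,\,\lambda_a=0)+\frac\alpha n . \tag{5}
$$
*If the data are i.i.d. and the model is conservative, then also $\mathbb E[\nu(C)]\ge V_f-n^{-1/3}$.*

For a single threshold vector, (5) without its error terms is exactly the coverage condition of (3) with $\tau=0$. Meeting it with a single vector remains PPAD-hard when an additive error of a small constant times $1/K$ is allowed (Remark A.1). Algorithm 1 reaches that accuracy with $n=O(K^3)$.

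Theorem 4.1 compares utility with $V_f$, the value obtained by trusting the model. Labels could do better, by revealing thresholds that are valid even though the model says they are not. Let
$$
V^*=\sup\{V(\boldsymbol\lambda): G_a(\boldsymbol\lambda)\ge0\ \text{ for all }a\},\qquad\sup\emptyset=0,
$$
be the value of the best thresholds satisfying (1).

Fix $\alpha$ and $\varepsilon$. A *procedure* receives $u$, an accuracy $\gamma\in(0,1)$, access to i.i.d. samples $(x_i,f_{x_i},y_i)$, and $(x_{\rm test},f_{x_{\rm test}})$. It may output any nonempty set. It is *$(\tau,\kappa)$-competitive* if, for every $\gamma$ and every problem with model error at most $\varepsilon$,
$$
\boxed{\begin{aligned}
&\mathbb P(y_{\rm test}\in C,\,A=a)\ge(1-\alpha-\tau)\,\mathbb P(A=a)-\gamma\quad\text{for all }a,\\
&\mathbb E[\nu(C)]\ge\kappa V^*-\gamma .
\end{aligned}} \tag{6}
$$
It is *efficient* if its running time is polynomial in $1/\gamma$ and in the encoding length of $u$ and one sample. We use the following assumption of Daniely and Vardi (2021).

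**Assumption 4.2 (Local Pseudorandom Generators).** For every constant $c>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\zeta\in\{0,1\}^N$ uniformly, and draw $N^c$ independent uniform ordered $k$-tuples $E_1,E_2,\dots$ of distinct indices in $[N]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $(P(\zeta_{E_i}))_i$ from uniform bits with advantage greater than $1/3$.

**Theorem 4.3 (Sharp Computational-Statistical Gap).** *Fix rationals $\alpha\in(0,1/2]$ and $\varepsilon\in(0,\alpha/2]$.*

1. *There is a $(0,1)$-competitive procedure that uses $\mathrm{poly}(K,\log|\mathcal Y|,1/\gamma)$ samples.*
2. *There is an efficient $(2\varepsilon,1)$-competitive procedure that ignores the labels.*
3. *Under Assumption 4.2, no efficient procedure is $(\tau,\kappa)$-competitive, for any constants $\tau<2\varepsilon$ and $\kappa>0$. This holds even for sound models, and even if $V^*$ is restricted to thresholds that give every played action coverage exactly $1-\alpha$.*

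Item 3 covers procedures that randomize, retrain the model, or abandon the threshold family. None of them improves on the worst-case under-coverage that is available without labels.

## 5 Conclusion and Discussion

Conditioning on the action changes the complexity of conformal calibration. For fixed groups, labels correct any model efficiently. For groups chosen by the max-min rule, label-free methods are optimal in the worst case, up to $O(\varepsilon^2)$ in Theorem 3.3 and exactly in Theorem 4.3. Randomizing the thresholds removes the first barrier but not the second.

Both lower bounds need a growing number of actions and labels. They do not conflict with the experiments of Zhu et al., which use at most ten actions. We have not optimized the rate in Theorem 4.1, and the window $\varepsilon-80\varepsilon^2/\alpha<\tau<\varepsilon$ remains open. It would also be useful to identify structured utilities, such as those for ordered doses, under which the feedback loop is tractable.

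## A Technical Proofs

### A.1 Proof of Lemma 2.1

Rank the pairs $(a,v)$ with $v\in u(a,\mathcal Y)$ by $v$, breaking ties by the order on actions. There are at most $K|\mathcal Y|$ pairs. Call a pair feasible at level $t$ if $f_x(\{u(a,\cdot)\ge v\})\ge t$. Then $(\hat a(x,t),\hat\theta(x,t))$ is the best pair feasible at $t$.

If $(a,\theta)$ is best at $t$, it remains best on $[t,f_x(C)]$ and is infeasible above $f_x(C)$. Since $\lambda_a\ge0$, the largest value it gives to the objective in (2) is $\theta+\lambda_as$. The offer at $t=1$ has $s=\alpha$.

For any action $b$, the set of the pair $(b,\min_{y\in C}u(b,y))$ contains $C$. That pair is therefore feasible at level $f_x(C)$ and ranks no higher than $(a,\theta)$. Since $\min_{y\in C}u(a,y)=\theta$, we get $a(C)=a$ and $\nu(C)=\theta$. ∎

### A.2 Proofs for Section 3

#### A.2.1 Proof of Proposition 3.1

Selecting the offers with $s=\alpha$ is feasible for (4), and the objective is bounded. Let $(z,\boldsymbol\lambda)$ be an optimal primal-dual pair. Then $z$ maximizes $V+\sum_a\lambda_aS_a$, so it selects highest bids. Moreover $S_a\ge0$, with equality if $\lambda_a>0$. Since $|G_a-S_a|\le\varepsilon Q_a$, condition (3) holds with $\tau=\varepsilon$. ∎

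#### A.2.2 Proof of Proposition 3.2

Choose a rational $H>0$ with $H|s|>1$ for every offer that has $s<0$. Consider the following game.

- Each feature is a player who picks an offer from its menu and receives its bid.
- Each action $a$ is a player who picks $\lambda_a\in\{0,H\}$ and receives $-\lambda_aG_a$.

Every payoff is a sum of two-player terms, so this is a polymatrix game. Such a game has a rational Nash equilibrium, and finding one exactly is in PPAD (Etessami and Yannakakis, 2010). Identify the mixed strategy of action $a$ with its mean $\lambda_a\in[0,H]$, and those of the features with a rule $z$.

At an equilibrium, $z$ selects highest bids, and $G_a>0$ implies $\lambda_a=0$. Suppose $G_a<0$. Then $\lambda_a=H$, so every offer of $a$ with $s<0$ has a negative bid and loses to the offer with $s=\alpha$. Soundness then gives $G_a\ge0$, a contradiction. ∎

#### A.2.3 Proof of Theorem 3.3

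Membership follows from Proposition 3.2. For hardness we reduce from Pure-Circuit. An instance has a set $W$ of nodes, each the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ and satisfies gates of two types, each on three distinct nodes.

- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). We may assume that each node is an input of at most one gate, since a tree of PURIFY gates copies the values $0$ and $1$.

The proof has five steps. We specify menus, realize them by a utility and a model, analyze the two actions attached to each node, and decode.

**(I) The menus.** Put
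$$
M=\lfloor\alpha/(20\varepsilon)\rfloor\ge5,\qquad\Lambda=6M+2,\qquad D=2\Lambda+1,\qquad\beta=\varepsilon/4 .
$$
These constants satisfy
$$
\frac\tau\varepsilon<\frac{M-2}{M+2},\qquad\varepsilon D\le0.65\,\alpha,\qquad\beta<\frac1{10D}. \tag{7}
$$
There is a default action $a_0$. Each node $w$ has a *sensor* action $e_w$ with threshold $\lambda_w$, and a *driver* action $d_w$ with threshold $\mu_w$.

An offer of action $a$ with *reduced bid* $\vartheta+\sigma\lambda_a$ means an offer with
$$
\theta=\tfrac12+\varepsilon\vartheta,\qquad s=\varepsilon\sigma,\qquad r=\varepsilon(\sigma+1).
$$
We call $\sigma+1$ its *reduced slack*. Each node $w$ has four features: an anchor, a link, a base and a gate feature. Their probabilities are proportional to the weights below.

| Feature | Weight | Offers and reduced bids | Reduced slacks |
|---|---|---|---|
| anchor | $1$ | $e_w:\ 2M-(2M+3)\lambda_w$; $\quad e_w:\ -3\lambda_w$; $\quad e_w:\ -16+\lambda_w$ | $-2M-2;\ -2;\ 2$ |
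| link | $1$ | $d_w:\ 1-D\mu_w$; $\quad e_w:\ -\lambda_w$ | $-2\Lambda;\ 0$ |
| base | $1$ | $d_w:\ (\Lambda-1)\mu_w$ | $\Lambda$ |
| gate, if $w=\mathrm{NOR}(v,v')$ | $M$ | $d_v:\ 6/D-2\mu_v$; $\quad d_{v'}:\ 3/D-\mu_{v'}$; $\quad e_w:\ 0$ | $-1;\ 0;\ 1$ |
| gate, if $w$ is an output of $\mathrm{PURIFY}(v)$ | $M$ | $e_w:\ 0$; $\quad d_v:\ -(c_w+1)/D+\mu_v$ | $1;\ 2$ |

Here $c_w=2$ for one output of a PURIFY gate and $c_w=3$ for the other. Every menu also contains the default offer, with action $a_0$, certificate $1/4$ and set $\mathcal Y$.

**(II) Realizing the menus.** Fix a feature $x$. List its non-default offers as $(a_j,\theta_j)$, $j\le m$, in the order of the table, and put $t_j=1-\alpha+s_j$ and $t_0=0$. The $\theta_j$ strictly decrease and lie in $[0.42,0.55]$. The $t_j$ strictly increase, and by (7) they lie in $(0,1-\varepsilon)$.

Create labels $(x,1),\dots,(x,m)$ for each $x$, and one shared label $y_\circ$. Let $u(a_0,\cdot)=1/4$. For $a\ne a_0$, let $u(a,y_\circ)=0$ and
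$$
u(a,(x,i))=\max\{\theta_j:j\ge i,\ a_j=a\},\qquad\max\emptyset=0 .
$$
Let $f_x$ give mass $t_j-t_{j-1}$ to $(x,j)$ and mass $1-t_m$ to $y_\circ$. Obtain $p_x$ from $f_x$ by moving mass $\varepsilon$ from $y_\circ$ to $(x,1)$.

Each $u(a,\cdot)$ is nonincreasing along $(x,1),\dots,(x,m),y_\circ$. For $t\in(t_{i-1},t_i]$, the quantile of action $a$ is therefore $u(a,(x,i))$. Its maximum is $\theta_i$, attained only by $a_i$. The corresponding set meets the support of $f_x$ in $(x,1),\dots,(x,i)$, so it has predicted coverage $t_i$ and true coverage $t_i+\varepsilon$. For $t>t_m$ the maximizer is $a_0$.

The menus are thus as specified, and the model is conservative with error $\varepsilon$. The weights are bounded integers and the entries of $p_x$ have a constant common denominator. Hence the law is the empirical law of $O(K)$ samples, which proves item 1.

**(III) The sensors.** Let $(\boldsymbol\lambda,z)$ be $\tau$-calibrated in the relaxed sense of item 3. An offer is then never selected if another reduced bid exceeds its own by more than $\beta$.

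Call the total weight that an action wins its *mass*. Call the weighted sum of the reduced slacks that it wins its *balance*. The ratio of balance to mass equals $G_a/(\varepsilon Q_a)$. By (3) and (7), this ratio exceeds $-1$, and it is below $(M-2)/(M+2)$ if the action's threshold is positive.

The default action has true slack $\alpha>\tau$. So either it is never played, or its threshold is zero and its bid is $1/4$. Every anchor, base and gate feature has an offer with $s\ge0$ and certificate at least $0.42$. The default is therefore never selected at these features.

Let $I_w\in[0,1]$ be the probability that $e_w$ is selected at the gate feature of $w$. The sensor wins its whole anchor, and its offer at the link has reduced slack $0$. Its mass is thus at most $2+MI_w$, and its balance is $MI_w$ plus the contribution of the anchor. At the anchor, the first reduced bid minus the second is $2M(1-\lambda_w)$. The third minus the second is $4(\lambda_w-4)$. Four cases are impossible.

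- If $\lambda_w=0$, only the first anchor offer is selected. The balance is at most $-M-2$, so the ratio is at most $-1$.
- If $\lambda_w>5$, only the third is selected. The balance is $2+MI_w$, so the ratio is at least $1$.
- If $I_w=0$ and $\lambda_w<3.9$, the third is not selected. The balance is at most $-2$ and the mass at most $2$, so the ratio is at most $-1$.
- If $I_w=1$ and $\lambda_w>1.1$, the first is not selected. The ratio is at least $(M-2)/(M+2)$.

We conclude that $0<\lambda_w\le5$ and
$$
I_w=1\ \Rightarrow\ \lambda_w\le1.1,\qquad\quad I_w=0\ \Rightarrow\ \lambda_w\ge3.9 . \tag{8}
$$
The sensor's bid at the link is at least $1/2-5\varepsilon$, so the default is not selected there either.

**(IV) The drivers.** The driver $d_w$ wins its whole base. It appears in at most two gate features, where it wins some weight $\omega\le2M$ with reduced slacks in $[-1,2]$.

If it wins its whole link, its balance is at most $-\Lambda+2\omega\le-(2+\omega)$ and its mass is $2+\omega$. This is impossible.

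If it wins none of the link, the sensor is selected there, so $1-D\mu_w\le-\lambda_w+\beta$ and $\mu_w>0$. Its balance is at least $\Lambda-\omega\ge1+\omega$ and its mass is $1+\omega$. This is also impossible.

Both offers at the link are therefore selected with positive probability. Writing $h_w=D\mu_w-1$, we obtain
$$
|h_w-\lambda_w|\le\beta<0.1 . \tag{9}
$$
In particular $\mu_w>0$. So every non-default threshold is positive and the default is never played. Applying this to the $0$-calibrated pair of Proposition 3.2 proves item 2.

**(V) Decoding.** Give node $w$ the value $1$ if $h_w\le3/2$, the value $0$ if $h_w\ge7/2$, and $\bot$ otherwise. By (8) and (9), $I_w=1$ gives the value $1$ and $I_w=0$ gives the value $0$.

At a NOR gate, the drivers' reduced bids are $2(2-h_v)/D$ and $(2-h_{v'})/D$, and the sensor's is $0$. If both inputs are $0$, both driver bids are below $-\beta$, so $I_w=1$. If an input is $1$, its driver bids at least $1/(2D)>\beta$, so $I_w=0$. The gate is satisfied.

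At a PURIFY gate, the driver's reduced bid for output $w$ is $(h_v-c_w)/D$. The output is therefore $1$ if $h_v\le c_w-1/2$, and $0$ if $h_v\ge c_w+1/2$. Since $c_w\in\{2,3\}$, an input in $\{0,1\}$ is copied to both outputs. For an arbitrary input, the output with $c_w=2$ is $0$ if $h_v\ge5/2$, and the output with $c_w=3$ is $1$ if $h_v\le5/2$. This gate is satisfied too. ∎

**Remark A.1 (Additive Error).** Take $\tau=\varepsilon-80\varepsilon^2/\alpha$. Every feature above has probability at least $\rho=1/((M+3)|W|)=\Theta(1/K)$. Suppose a pair selects highest bids and satisfies
$$
-\gamma\le G_a\le\alpha Q_a\mathbb 1\{\lambda_a=0\}+\gamma\quad\text{for all }a,\qquad\text{where }\gamma(1+1/\alpha)\le\tau\rho .
$$
If $\lambda_{a_0}=0$, the default loses all anchors and bases. If $\lambda_{a_0}>0$, then $Q_{a_0}\le\gamma/\alpha<\rho$, so every feature selects some other offer with positive probability. Moving the default's mass to those offers changes every other $G_a$ by at most $\gamma/\alpha$. In both cases every non-default action now has $Q_a\ge\rho$, so the pair is $\tau$-calibrated. The additive problem is therefore PPAD-hard for some $\gamma=\Theta(1/K)$.

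#### A.2.4 Proof of Corollary 3.4

For a smoothed model, every offer satisfies
$$
r=\frac{s}{1-\delta}+\frac{\delta\,(1-\alpha-\pi(C))}{1-\delta}.
$$
The last term lies in $[-\varepsilon,\varepsilon]$ because $\alpha\le1/2$. Hence $|G_a-S_a/(1-\delta)|\le\varepsilon Q_a$, and the proof of Proposition 3.1 applies.

For hardness, keep $u$ and $p$ from Step (II), and let $\pi$ be the point mass at $y_\circ$. The smoothed model gives $(x,1),\dots,(x,j)$ the total mass
$$
(1-\delta)(t_j+\varepsilon)=1-\alpha+(1-\delta)s_j .
$$
It therefore has the same offers, with each non-default predicted slack multiplied by $1-\delta$. It is conservative, since the non-default sets exclude $y_\circ$. Multiplying the non-default thresholds by $1-\delta$ turns a $\tau$-calibrated pair for this model into one for the original instance. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Theorem 4.1

The vector $\boldsymbol\lambda^{(i)}$ depends only on the first $i-1$ samples. By exchangeability, $(\boldsymbol\lambda^{(i)},x_{\rm test},y_{\rm test})$ has the same law as $(\boldsymbol\lambda^{(i)},x_i,y_i)$. Each expectation at the test point is thus the average of the corresponding expectations over the $n$ rounds.

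**(I) Coverage.** The coordinate $\tilde\lambda_a$ decreases only when it is positive, and then by $\eta\alpha$. It increases only after a miss under action $a$. A miss requires $C_i\ne\mathcal Y$, hence $\tilde\lambda_a\le B$. So $-\eta\alpha\le\tilde\lambda_a\le B+\eta$ throughout.

Let $N_a$ count the rounds with $a_i=a$ in which the update is skipped. Each such round has $g_i=\alpha$ and $\lambda^{(i)}_a=0$. With $\tilde\lambda_a$ denoting the final value,
$$
\sum_{i:a_i=a}g_i=-\tilde\lambda_a/\eta+\alpha N_a .
$$
This sum lies between $-(B/\eta+1)$ and $\alpha+\alpha\,\#\{i:a_i=a,\ \lambda_a^{(i)}=0\}$. Dividing by $n$ and taking expectations gives (5).

**(II) Utility without the fallback.** Run the algorithm on the same data, but never replace a set by $\mathcal Y$. Let $\theta_i,s_i,r_i$ describe the offer selected in round $i$. Put $\ell_i=\lambda^{(i)}_{a_i}$ and $\Phi_i=\frac12\|\boldsymbol\lambda^{(i)}\|_2^2$. The function $v\mapsto\frac12[v]_+^2$ has the 1-Lipschitz derivative $[v]_+$, and $|g_i|\le1$. Hence
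$$
\Phi_{i+1}\le\Phi_i-\eta\ell_ig_i+\eta^2/2 . \tag{10}
$$
This also holds in skipped rounds, where $\ell_i=0$. Since $\Phi_1=0\le\Phi_{n+1}$, summing gives $\sum_i\ell_ig_i\le n\eta/2$.

Let $z$ be feasible for (4). The algorithm selects a highest bid and $x_i$ is independent of the past, so
$$
\mathbb E[\theta_i+\ell_is_i]\ge V(z)+\sum_a\mathbb E[\lambda_a^{(i)}]\,S_a(z)\ge V(z). \tag{11}
$$
The model is conservative, so $\mathbb E[\ell_is_i]\le\mathbb E[\ell_ir_i]=\mathbb E[\ell_ig_i]$. Therefore $\frac1n\sum_i\mathbb E[\theta_i]\ge V_f-\eta/2$.

**(III) The fallback is rarely used.** Let $T$ be the first $i$ with $\|\boldsymbol\lambda^{(i)}\|_\infty>B$. The two runs agree before round $T$. The highest bid is nonnegative and $\theta_i\le1$, so $\ell_ir_i\ge\ell_is_i\ge-1$.

Put $Z_i=-\eta\ell_i(g_i-r_i)\mathbb 1\{i<T\}$. Given the past and $x_i$, this variable has mean zero and lies in an interval of length at most $\eta B=3$. If $T\le n$, then (10) gives
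$$
B^2/2<\Phi_T\le n(\eta+\eta^2/2)+\sum_{i\le n}Z_i ,
$$
so $\sum_iZ_i>3n^{2/3}$. By the Azuma-Hoeffding inequality, this has probability at most $\exp(-2n^{1/3})\le n^{-1/3}/2$. Certificates lie in $[0,1]$, so the actual run loses at most this much relative to Step (II). ∎

#### A.3.2 Proof of Theorem 4.3

**(I) Exhaustive search.** Let $b=K|\mathcal Y|$. On $n$ samples, the offers selected under $\boldsymbol\lambda$ are determined by the signs of at most $nb^2$ affine functions of $\boldsymbol\lambda\in\mathbb R^K$. There are at most $(2nb^2+1)^K$ sign patterns. By symmetrization and the finite-class maximal inequality, the largest deviation of the empirical $V$ and $G_a$ from their means, over all $\boldsymbol\lambda$ and $a$, has expectation $O(\sqrt{K\log(nb)/n})$.

For $n=\mathrm{poly}(K,\log|\mathcal Y|,1/\gamma)$, Markov's inequality makes this deviation at most $\gamma/4$ with probability at least $1-\gamma/2$. Maximize the empirical $V$ over thresholds whose empirical $G_a$ are all at least $-\gamma/4$, and output $\mathcal Y$ if there are none. On the good event, the result has $G_a\ge-\gamma/2$ and value at least $V^*-\gamma/2$. The bad event costs at most $\gamma/2$ in each inequality. This proves item 1.

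**(II) The label-free procedure.** Run Algorithm 1 with bids $\theta+\lambda_a(s+\varepsilon)$ and with feedback $g_i=s_i+\varepsilon\in[-1,1]$. The highest bid is nonnegative, so $\ell_ig_i\ge-1$ always. By (10), $\Phi_i\le\frac32n^{2/3}<B^2/2$ in every round, and the fallback is never used.

Skipped rounds have $g_i\ge0$, so $\sum_{i:a_i=a}g_i\ge-B/\eta$. Since $r\ge(s+\varepsilon)-2\varepsilon$, the test point satisfies
$$
G_a\ge-2\varepsilon Q_a-3n^{-1/3}.
$$
Any thresholds that satisfy (1) have $S_a+\varepsilon Q_a\ge G_a\ge0$. So (11) holds for their selection rule, with $s+\varepsilon$ in place of $s$. Together with $\sum_i\ell_ig_i\le n\eta/2$, this gives $\mathbb E[\nu(C)]\ge V^*-\eta/2$. Taking $n=\lceil27/\gamma^3\rceil$ proves item 2.

**(III) The hard instances.** Suppose a procedure is $(\tau,\kappa)$-competitive with $\tau<2\varepsilon$, and runs in time $O((\text{size}/\gamma)^d)$. Choose a rational $\varepsilon'$ and an integer $m$ with
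$$
\max(\tau,\varepsilon)/2<\varepsilon'<\varepsilon,\qquad 2^{-m}\le\frac{2\varepsilon'-\tau}{4\varepsilon'} .
$$
Take $k$ and $P$ from Assumption 4.2 with $c=2d+1$. Put $L=mk$, $\ \xi=2(\varepsilon-\varepsilon')/(L(L+1))$ and $\Delta=2^{-m-1}\kappa4^{-L}$. Fix a rational constant $\gamma\in(0,1)$ with $\gamma(2+1/\varepsilon)\le\Delta$.

A feature $x\in[N]^L$ is the concatenation of $m$ independent uniform $k$-tuples of distinct indices. For a key $\zeta\in\{0,1\}^N$, let $\varphi(x)$ be the AND of the $m$ values of $P$ on these tuples.

The actions are $a_*$, a default $a_0$, and *blockers* $a_{j,i}$ for $j\in[L]$ and $i\in[N]$. The default has constant utility $\gamma/(L+1)$. The rest of the instance is as follows.

| Label | $u(a_*,\cdot)$ | $u(a_{j,i},\cdot)$ | $f_x$ | $p_x$ |
|---|---|---|---|---|
| $\mathsf y_1$ | $1$ | $\gamma/j$ | $1-\alpha-2\varepsilon'$ | $1-\alpha-2\varepsilon'$ |
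| $\mathsf y_2$ | $0$ | $\gamma/j$ | $2\varepsilon'$ | $2\varepsilon'$ |
| $\mathsf y_3$ | $1$ | $0$ | $\varepsilon'$ | $2\varepsilon'\varphi(x)$ |
| $\mathsf y_4$ | $0$ | $0$ | $\alpha-\varepsilon$ | $\alpha-2\varepsilon'\varphi(x)$ |
| $\mathsf y_{j',i'}$ | $0$ | $(\gamma/j)\,\mathbb 1\{(j',i')=(j,i)\}$ | $j'\xi\,\mathbb 1\{x_{j'}=i'\}$ | $0$ |

The total variation distance between $f_x$ and $p_x$ is $\varepsilon$ if $\varphi(x)=0$, and $\varepsilon'$ otherwise. Neither $u$ nor $f$ depends on the key, and the size of the instance is $O(N^2)$.

The menu at $x$ contains the following offers:

- $a_*$, with certificate $1$ and $s=-\varepsilon'$;
- each $a_{j,x_j}$, with certificate $\gamma/j$ and $s=j\xi$;
- possibly one further blocker $a_{1,i}$, with certificate $\gamma$ and $s=0$;
- the default, with the full set.

Every blocker's offer has $r=0$, so the model is sound.

**(IV) Good thresholds exist.** The predicate $P$ is satisfiable, since otherwise its output would not be pseudorandom. Let $\omega\in\{0,1\}^L$ consist of $m$ copies of a satisfying assignment. Give $a_{j,i}$ the threshold $1/\xi$ if $\zeta_i\ne\omega_j$, and set all other thresholds to zero.

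Then $a_*$ bids $1$. If $\zeta_{x_j}\ne\omega_j$ for some $j$, the blocker $a_{j,x_j}$ bids $\gamma/j+j>1$, and a blocker wins. Otherwise $a_*$ wins and $\varphi(x)=1$. In both cases the selected set has true coverage exactly $1-\alpha$.

Call $\zeta$ *balanced* if it has at least $N/3$ zeros and at least $N/3$ ones. For a balanced key and $N\ge12k$, each successive coordinate of $x$ satisfies $\zeta_{x_j}=\omega_j$ with conditional probability at least $1/4$. Hence $V^*\ge4^{-L}$.

**(V) The distinguisher.** Fix a balanced key. A nonempty set induces $a_*$ exactly when it is contained in $\{\mathsf y_1,\mathsf y_3\}$, and every other set has certificate at most $\gamma$. Put
$$
q=\mathbb P(A=a_*),\qquad q_1=\mathbb P\big(A=a_*,\ \varphi(x_{\rm test})=1\big).
$$
The utility bound in (6) gives $q\ge\kappa4^{-L}-2\gamma$. The coverage bound for $a_*$ gives
$$
(1-\alpha-2\varepsilon')q+2\varepsilon'q_1\ \ge\ \mathbb P(y_{\rm test}\in C,\,A=a_*)\ \ge\ (1-\alpha-\tau)q-\gamma .
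$$
Hence $q_1\ge2^{1-m}q-\gamma/\varepsilon$. The statistic $U=\mathbb 1\{A=a_*\}\,(\varphi(x_{\rm test})-2^{-m})$ therefore satisfies
$$
\mathbb E[U]=q_1-2^{-m}q\ \ge\ 2^{-m}(\kappa4^{-L}-2\gamma)-\gamma/\varepsilon\ \ge\ \Delta .
$$

Given a challenge from Assumption 4.2, group the tuples into blocks of $m$. Each block supplies a feature $x$. Use the AND of its $m$ challenge bits in place of $\varphi(x)$, and draw a label from the last column of the table. One *trial* runs the procedure, within its time bound, on fresh blocks with a fresh test block, and records $U$. A run that exceeds the time bound records $0$.

Perform $\lceil100/\Delta^2\rceil$ trials and accept if their mean is at least $\Delta/2$. This takes polynomial time and uses $O(N^{2d})$ tuples, fewer than $N^{2d+1}$ for large $N$.

If the challenge is pseudorandom and the key is balanced, the trials are i.i.d. given the key, with mean at least $\Delta$. If the challenge is uniform, the AND of the test block is a Bernoulli$(2^{-m})$ variable independent of everything the procedure sees. The trials are then i.i.d. with mean $0$. Since $|U|\le1$, Chebyshev's inequality bounds the error probability in each case by $0.04$. A uniform key is balanced with probability $1-o(1)$, so the advantage is at least $0.92-o(1)$. This contradicts Assumption 4.2 and proves item 3. ∎
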